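# On the monotonicity of the external penalty-type method for multicriteria

Claude

*Autonomous unpublished manuscript*

## Abstract

In the scalar external penalty method, raising the penalty parameter never lowers the objective value and never increases the penalty. We ask which auxiliary functions and vector penalties keep this behavior in the multicriteria method of Fukuda, Graña Drummond and Raupp. Under a mild assumption, the scalarized objective values are nondecreasing for all continuous objectives and all parameter sequences if and only if the method reduces to the scalar one, applied to a fixed scalarization. The assumption holds if the auxiliary function is of weak type or vanishes at the origin, and also if the penalty is convex or semialgebraic. When the auxiliary function and the penalty are convex and no such reduction exists, monotonicity fails for strongly convex quadratic objectives, whatever the parameter sequence. On the other hand, every convex auxiliary function satisfies a law of monotonicity in the mean. Among sequences tending to zero, this law describes exactly the optimality gaps that convex auxiliary functions can produce.

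**Keywords:** Constrained multiobjective optimization, external penalty method, monotonicity, one-switch property, scalar representation.

**AMS subject classifications:** 90C29, 90C30.

## 1 Introduction

The external penalty method of Zangwill [10] approaches a constrained minimum in an orderly way. As the penalty parameter grows, the objective values of the iterates can only go up, and their penalties can only go down [7]. Each iteration therefore gives a lower bound for the optimal value that is at least as good as the previous one. Neither convexity nor smoothness is needed.

White [9] extended the method to several objectives by adding the same penalty to each of them, and found that some of Zangwill's results do not carry over. Fukuda, Graña Drummond and Raupp [3] later introduced the multicriteria external penalty method (*MEPM*). It minimizes $\Phi(f(x)+\rho_kP(x))$, where $P$ is a vector-valued penalty and $\Phi$ is an increasing auxiliary function. They proved that the penalized values are nondecreasing, and remarked, after their Lemma 4.3, that the two classical monotonicity properties may be lost. They also observed that the maximum function, combined with White's penalty, gives back the scalar method, and that *MEPM* allows many other pairs $(\Phi,P)$. Their barrier method [4] offers the same freedom. To our knowledge, it has not been asked which pairs keep the method monotone, or how far from monotone the others can be.

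Here we answer both questions for the values $\Phi(f(x^k))$. Call a pair reducible if, after an increasing change of scale, the penalty can be taken out of $\Phi$ as a linear term. Under the mild assumption $(\mathcal H)$ of Section 4, the reducible pairs are the only ones that are monotone for all objectives and parameters. For any other pair satisfying $(\mathcal H)$, there is a problem on which the method leaves a point and then returns to it. If $\Phi$ and $P$ are convex and the pair is not reducible, neither convex objectives nor a suitable parameter sequence restores monotonicity. Yet, for convex $\Phi$, each optimality gap dominates certain weighted means of the later ones, and for gaps tending to zero this class of auxiliary functions imposes no other restriction. For example, a tenfold increase of the parameter can multiply the gap by $10/9$, but not by more.

Our main tool is a one-switch property. Properties of this kind were introduced in utility theory by Bell [2], studied in an ordinal form by Abbas and Bell [1], and are related to the single crossing condition of Milgrom and Shannon [8]. In [1, 2], two alternatives are compared while a common quantity, such as wealth, varies. Here they move with different velocities, taken from a connected set that contains the origin. This turns out to exclude even a single switch between alternatives with the same velocity.

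The paper is organized as follows. Section 2 recalls the method and gives an example in which it runs backwards. Section 3 introduces reducible pairs. Section 4 contains the characterization and a comparison with White's method. Section 5 treats convex problems, and Section 6 treats monotonicity in the mean. Section 7 has some final remarks.

## 2 The problem and the method

Inequalities between vectors, strict or not, are understood componentwise. We write $e:=(1,\dots,1)^\top$ and $t^+:=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. Let $f\colon\mathbb R^n\to\mathbb R^m$ be continuous, and let $D\neq\mathbb R^n$ be a nonempty closed subset of $\mathbb R^n$. The problem is to minimize $f$ over $D$, in the Pareto or weak Pareto sense.

The following notions are those of [3]. A *penalty function* is a continuous map $P\colon\mathbb R^n\to\mathbb R^m_+$ whose zero set is $D$. An *auxiliary function* is a continuous $\Phi\colon\mathbb R^m\to\mathbb R$ such that $u<v$ implies $\Phi(u)<\Phi(v)$, and which belongs to one of two classes:

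- $\Phi$ is of *$w$-type* (weak type) if $u_j\le\Phi(u)$ for all $u$ and $j$;
- $\Phi$ is *$w$-subadditive* if it is subadditive and all the sets $\{u\ge0:\Phi(u)\le c\}$ are bounded.

The strong classes of [3] are contained in these, so our results cover both versions of the method. By continuity, $u\le v$ implies $\Phi(u)\le\Phi(v)$.

A *parameter sequence* $\{\rho_k\}$ is positive, strictly increasing and divergent. *MEPM* generates

$$x^k\in\operatorname*{argmin}_{x\in\mathbb R^n}\Phi\big(f(x)+\rho_kP(x)\big),\qquad k=1,2,\dots\tag{1}$$

The accumulation points of $\{x^k\}$ minimize $\Phi\circ f$ over $D$ [3, proof of Theorem 5.1]. The counterpart of the scalar objective value is thus $\Phi(f(x^k))$.

**Definition 2.1.** *The pair $(\Phi,P)$ is monotone if $\{\Phi(f(x^k))\}$ is nondecreasing for every continuous $f$, every parameter sequence and every sequence satisfying (1).*

Throughout, we put

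$$R:=P(\mathbb R^n),\qquad R^*:=R\setminus\{0\},\qquad L:=\operatorname{span}R,\qquad I:=\Phi(\mathbb R^m).$$

The set $R$ is connected and contains $0$. Following $P$ along the segment from an infeasible point to a nearest point of $D$, we obtain a continuous path

$$\pi\colon[0,1)\to R^*,\qquad \lim_{s\to1}\pi(s)=0.\tag{2}$$

**Lemma 2.2.** *Let $\Phi$ be an auxiliary function, $a\in\mathbb R^m$ and $c\in\mathbb R$.*

1. *The set $\{u\ge a:\Phi(u)\le c\}$ is compact. In particular, $\Phi(u+tp)\to+\infty$ as $t\to+\infty$ for every $u$ and every nonzero $p\ge0$, and $I=(\inf\Phi,+\infty)$.*
2. *The function $u\mapsto\Phi(u+e)$ is bounded above on $\{u:\Phi(u)\le c\}$.*

*Proof.* Let $\Phi(u)\le c$. In the $w$-type case, $u\le ce$, which gives both bounds. In the $w$-subadditive case, they follow from $\Phi(u-a)\le c+\Phi(-a)$ and $\Phi(u+e)\le c+\Phi(e)$. The infimum of $\Phi$ is not attained, because $\Phi(u-e)<\Phi(u)$. □

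### 2.1 An example

**Example 2.3.** Let $n=1$, $m=2$, $\Phi(u)=\max\{u_1,u_2\}$ and $f(x)=(-10x,\,-x-8)^\top$. For the constraints $x\le0$ and $x\le1$, the penalty of [3, Example 2.2] with exponent one is $P(x)=(x^+,(x-1)^+)^\top$.

Let $1<\rho<10$. The first component of $f+\rho P$ is strictly decreasing on $\mathbb R$, and the second is strictly increasing on $[1,+\infty)$. They agree at

$$x(\rho)=\frac{8+\rho}{9}>1,$$

which is therefore the unique solution of the subproblem. As $\rho$ grows in this range, both constraint violations increase and both objectives decrease. Once $\rho>10$, the solution is the optimum $x=0$.

## 3 Reducible pairs

We now single out the pairs for which (1) is the scalar method written in another scale.

**Definition 3.1.** *The pair $(\Phi,P)$ is reducible if there exist an increasing homeomorphism $\theta\colon\mathbb R\to I$ and $\lambda\in\mathbb R^m$ such that $\Psi:=\theta^{-1}\circ\Phi$ satisfies*

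$$\Psi(u+w)=\Psi(u)+\langle\lambda,w\rangle\qquad\text{for all }u\in\mathbb R^m,\ w\in L.\tag{3}$$

**Proposition 3.2.** *If $(\Phi,P)$ is reducible, then $\hat P:=\langle\lambda,P\rangle$ is a scalar penalty function for $D$, and (1) is Zangwill's method for $\Psi\circ f$ with penalty $\hat P$. In particular, the pair is monotone and $\{\hat P(x^k)\}$ is nonincreasing.*

*Proof.* By Lemma 2.2 and (3), $\langle\lambda,p\rangle>0$ for all $p\in R^*$. Moreover, $\Phi(f+\rho P)=\theta(\Psi\circ f+\rho\hat P)$. The rest is the classical argument [7, 10]. The optimality of $x^k$ and $x^{k+1}$ gives

$$\rho_k\big[\hat P(x^k)-\hat P(x^{k+1})\big]\le\Psi(f(x^{k+1}))-\Psi(f(x^k))\le\rho_{k+1}\big[\hat P(x^k)-\hat P(x^{k+1})\big].$$

Since $0<\rho_k<\rho_{k+1}$, all three terms are nonnegative. □

In two important cases, the reducible pairs are easy to list.

**Proposition 3.3.** *With $\theta$ denoting an increasing homeomorphism of $\mathbb R$ onto $I$, the following statements hold.*

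1. *If $\Phi$ is of $w$-type, then $(\Phi,P)$ is reducible if and only if $P=\hat Pd$, for a scalar penalty $\hat P$ and a vector $d>0$, and $\Phi=\theta\circ\Psi$ for some $\theta$ and some $\Psi$ with $\Psi(u+td)=\Psi(u)+t$ for all $u$ and $t$.*
2. *If $L=\mathbb R^m$, then $(\Phi,P)$ is reducible if and only if $\Phi(u)=\theta(\langle\lambda,u\rangle)$ for some $\theta$ and some $\lambda>0$.*

*Proof.* Both conditions are clearly sufficient. Assume that (3) holds.

1. If $w\in L$ and $\langle\lambda,w\rangle=0$, then $tw_j\le\Phi(tw)=\Phi(0)$ for all real $t$ and all $j$, so $w=0$. Hence $L$ is spanned by a single $d\ge0$ with $\langle\lambda,d\rangle=1$, and $P=\hat Pd$. If $d_j=0$, then $u_j\le\Phi(u-\Psi(u)d)=\theta(0)$ for all $u$, which is absurd.

2. Here $\Psi(w)=\Psi(0)+\langle\lambda,w\rangle$ for all $w$. The constant can be absorbed in $\theta$, and $\lambda>0$ by Lemma 2.2. □

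The functions $\Psi$ in item 1 are the translation-invariant scalarizing functionals of Gerth and Weidner [5].

**Example 3.4.** A weighted sum with positive weights forms a reducible pair with every penalty. The functions $\max_iu_i$ and $\sum_i\exp(u_i)$ form reducible pairs with $\hat Pe$. The function $\exp(u_1)+\exp(2u_2)$ forms a reducible pair with $\hat P\,(2,1)^\top$, but not with $\hat Pe$. Indeed, it takes equal values at $(\log2,0)^\top$ and $(0,\frac12\log2)^\top$, and different values once $e$ is added to both points.

## 4 Monotonicity analysis

We prove the converse of Proposition 3.2 under the following assumption.

**Assumption $(\mathcal H)$.** At least one of these conditions holds:

- **(H1)** $\Phi$ is of $w$-type;
- **(H2)** $\Phi$ is $w$-subadditive and $\Phi(0)=0$;
- **(H3)** some $p\in R^*$ is the limit of vectors $q^i\in R$ with $q^i\le\vartheta_ip$ and $0<\vartheta_i<1$.

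The first two conditions put no restriction on $P$, and the third puts none on $\Phi$. Condition (H3) clearly holds if $P=\hat Pd$, or if the components of $P$ are convex. It also holds if $P$ is semialgebraic, since each component of the path (2) is then identically zero or strictly decreasing near $s=1$.

For $u\in\mathbb R^m$ and $p\in R$, define

$$g_{u,p}(t):=\Phi(u+tp),\qquad t\in\mathbb R.$$

**Definition 4.1.** *The pair $(\Phi,P)$ has the one-switch property if there are no $u,v\in\mathbb R^m$, $p,q\in R$ and $t_0<t_1<t_2$ such that $g_{u,p}-g_{v,q}$ is negative at $t_0$ and $t_2$ and positive at $t_1$.*

By symmetry, the opposite sign pattern is then excluded too.

**Lemma 4.2.** *If the one-switch property fails, there exist a continuous $f$ with coercive components and $0<\rho_1<\rho_2<\rho_3$ for which the first three iterates are uniquely determined and satisfy*

$$x^3=x^1,\qquad\Phi(f(x^3))<\Phi(f(x^2)).$$

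*Proof.* Take $u,v,p,q,t_0,t_1,t_2$ violating the property. Replacing $u,v$ by $u+t_0p$, $v+t_0q$, we may assume that $t_0=0$. Write $p=P(x)$ and $q=P(y)$. Since the inequalities are strict, we may move $y$ slightly and assume that $y\ne x$.

Let $f^0$ be an affine map with $f^0(x)=u$ and $f^0(y)=v$, and define

$$\begin{aligned}r_x(z)&:=\|f^0(z)-u\|+t_2\|P(z)-p\|+\|z-x\|,\\ r_y(z)&:=\|f^0(z)-v\|+t_2\|P(z)-q\|+\|z-y\|,\\ f(z)&:=f^0(z)+\min\{r_x(z),r_y(z)\}\,e.\end{aligned}$$

Then $f(x)=u$ and $f(y)=v$. For every $z$ and $0\le\rho\le t_2$, we have

$$f(z)+\rho P(z)\ge u+\rho p+\|z-x\|e\quad\text{or}\quad f(z)+\rho P(z)\ge v+\rho q+\|z-y\|e.$$

Taking $\rho=0$ shows that the components of $f$ are coercive, so all subproblems are solvable by Lemma 2.2. For $\rho\le t_2$, only $x$ and $y$ can be solutions. With $\rho_1$ small, $\rho_2=t_1$ and $\rho_3=t_2$, the iterates are $x,y,x$. Finally, $\Phi(u)<\Phi(v)$. □

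The next four lemmas show that the one-switch property forces reducibility.

**Lemma 4.3.** *If the one-switch property holds, then $g_{u,p}$ is an increasing homeomorphism of $\mathbb R$ onto $I$ for all $u\in\mathbb R^m$ and $p\in R^*$.*

*Proof.* By (2), $R^*$ contains arbitrarily small vectors. So, by Lemma 2.2, for any $a\in\mathbb R^m$, $c\in\mathbb R$ and $t_2>0$ there is $q\in R^*$ such that

$$\Phi(w+t_2q)<c+1\qquad\text{whenever }w\ge a\text{ and }\Phi(w)\le c.\tag{4}$$

The function $g:=g_{u,p}$ is continuous and nondecreasing, and it tends to $+\infty$.

Suppose that $g$ equals a constant $c$ on a nondegenerate interval. After a shift of $u$, we may take this interval to be $[0,2\delta]$. Choose $t_2>2\delta$ with $g(t_2)>c+1$, and then $q$ as in (4) with $a=u-e$. For $0<r<1$, the sets $\{t:\Phi(u-re+tq)=c\}$ are nonempty, pairwise disjoint intervals in $(0,+\infty)$. As there are uncountably many, one of them is a single point $t^*$. For this $r$, put $w:=u-re+t^*q$ and $h:=g_{w-\delta q,q}$. Then

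$$h(0)<c=g(0),\qquad h(2\delta)>c=g(2\delta),\qquad h(t_2)<c+1<g(t_2),$$

a contradiction. Hence $g$ is strictly increasing.

Suppose now that $\Phi(v)<\inf g$ for some $v$. Put $c:=g(0)+1$, choose $t_2>0$ with $g(t_2)>c+1$, and take $q$ as in (4) with $a=v$. There is $t^*>0$ such that $w:=v+t^*q$ satisfies $\Phi(w)=c$. Then $g_{w,q}-g$ is negative at $-t^*$, positive at $0$ and negative at $t_2$, again a contradiction. So $g$ is onto $I$. □

Under the one-switch property, we can therefore define

$$T_{u,p}:=g_{u,p}^{-1}\colon I\to\mathbb R,\qquad p\in R^*.$$

Thus $T_{u,p}(c)$ is the time at which the line $u+tp$ crosses the level $c$. Since the crossing is strict, this time depends continuously on $p\in R^*$.

We will use twice the following elementary fact. If a real function on an interval is not monotone, then, after subtraction of a suitable constant, it takes nonzero values of alternating signs at three increasing points.

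**Lemma 4.4.** *Assume the one-switch property, and let $u,v\in\mathbb R^m$ and $p,q\in R^*$.*

1. *The function $T_{u,p}-T_{v,q}$ is monotone.*
2. *If $T_{u,p}-T_{v,p}$ is nondecreasing and nonconstant, then $T_{u,p'}-T_{v,p''}$ is nondecreasing for all $p',p''\in R^*$ close enough to $p$.*
3. *If $q\le\vartheta p$ with $0<\vartheta<1$, then $T_{v,q}-T_{v,p}$ tends to $+\infty$ at the right end of $I$ and to $-\infty$ at its left end.*

*Proof.* 1. Suppose not. Since $T_{u+sp,p}=T_{u,p}-s$, we may shift $u$ so that $T_{u,p}-T_{v,q}$ has alternating signs at some $c_0<c_1<c_2$. Then $g_{u,p}-g_{v,q}$ has alternating signs at the times $T_{v,q}(c_i)$, a contradiction.

2. A strict increase between two given levels persists for $p',p''$ near $p$. Now apply item 1.

3. We have $g_{v,q}(t)\le g_{v,p}(\vartheta t)$ for $t>0$, and the reverse inequality for $t<0$. So $T_{v,q}\ge T_{v,p}/\vartheta$ above the level $\Phi(v)$, and $T_{v,q}\le T_{v,p}/\vartheta$ below it. It remains to recall that $T_{v,p}$ tends to $+\infty$ and $-\infty$ at the respective ends of $I$. □

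Call $p\in R^*$ *uniform* if $T_{u,p}-T_{v,p}$ is constant for all $u$ and $v$. This means that all lines with velocity $p$ take the same time to go from one level to another. The next lemma is the only place where $(\mathcal H)$ is used.

**Lemma 4.5.** *If $(\mathcal H)$ and the one-switch property hold, then $R^*$ contains a uniform vector.*

*Proof.* Assume first (H1) or (H2). We claim that

$$T_{u,p}-T_{v,p}\ \text{ is bounded for all }u,v\in\mathbb R^m,\ p\in R^*.\tag{5}$$

By symmetry, it suffices to find $K$ with $g_{v,p}(t)\le g_{u,p}(t+K)$ for all $t$. Under (H1) we have $p>0$. Indeed, $p_j=0$ would give $g_{w,p}\ge w_j$ for every $w$, contrary to Lemma 4.3. So any $K$ with $v\le u+Kp$ will do. Under (H2) we have $0\in I$, so Lemma 4.3 gives $K$ with $\Phi(v-u-Kp)=0$, and the required inequality follows from subadditivity. This proves (5).

Call $p,q\in R^*$ equivalent if $T_{0,q}-T_{0,p}$ is bounded. Suppose that $p$ is not uniform, and choose $u,v$ with $T_{u,p}-T_{v,p}$ nondecreasing and nonconstant. By Lemma 4.4, for $q\in R^*$ near $p$,

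$$T_{u,q}-T_{v,p}\ \text{ is nondecreasing}\qquad\text{and}\qquad T_{v,q}-T_{u,p}\ \text{ is nonincreasing}.$$

By (5), $T_{0,q}-T_{0,p}$ is at a bounded distance from both functions, so it is bounded. Thus all $q\in R^*$ near $p$ are equivalent to $p$.

If there were no uniform vector, all points of the path (2) would be equivalent, by connectedness. But there is a sequence $s_i\to1$ such that the vectors $\pi(s_i)$ all have the same set of positive components. For large $i$, we then have $\pi(s_i)\le\frac12\pi(s_1)$, which contradicts item 3 of Lemma 4.4.

Assume now (H3), and suppose that the vector $p$ in that condition is not uniform. Any two vectors have a common upper bound, so we can choose $u,v$ comparable in $\mathbb R^m$ with $S:=T_{u,p}-T_{v,p}$ nondecreasing and nonconstant. By comparability, $S$ does not change sign. Being monotone, it is then bounded near at least one end of $I$. Take $q=q^i$ close to $p$. By item 2 of Lemma 4.4,

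$$T_{u,p}-T_{v,q}=S-(T_{v,q}-T_{v,p})$$

is nondecreasing. By item 3, it tends to $-\infty$ at the right end of $I$ or to $+\infty$ at the left end. This is impossible. □

**Lemma 4.6.** *If the one-switch property holds and some $d\in R^*$ is uniform, then $(\Phi,P)$ is reducible.*

*Proof.* Let $\theta:=g_{0,d}$ and $\Psi:=\theta^{-1}\circ\Phi$. Evaluating the constant function $T_{0,d}-T_{u,d}$ at the levels $\Phi(u)$ and $\Phi(u+td)$, we get

$$\Psi(u+td)=\Psi(u)+t.\tag{6}$$

By Lemma 2.2, $C:=\sup\{\Psi(u+e):\Psi(u)=0\}$ is finite. By (6), $\Psi(u+e)\le\Psi(u)+C$ for all $u$. Since $\Psi$ is nondecreasing, it follows that

$$|\Psi(u)-\Psi(v)|\le C\,(1+\|u-v\|)\qquad\text{for all }u,v.\tag{7}$$

Put $\gamma_{u,p}(t):=\Psi(u+tp)$. By (6), $\gamma_{v+sd,q}=\gamma_{v,q}+s$. So the one-switch property implies that $\gamma_{u,p}-\gamma_{v,q}$ is monotone for all $u,v\in\mathbb R^m$ and $p,q\in R$. In particular, for $\tau>0$, the increment

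$$t\mapsto\gamma_{u,p}(t+\tau)-\gamma_{u,p}(t)\tag{8}$$

is monotone. It is bounded by (7), so it has finite limits at $\pm\infty$. Adding up increments and using (7), we see that these limits are $\tau a_\pm(p)$, where

$$a_\pm(p):=\lim_{t\to\pm\infty}\frac{\Psi(tp)}{t}.$$

Again by (7), $a_+$ and $a_-$ are Lipschitz continuous on $R$.

Suppose that $a_+(p)\neq a_-(p)$. Then (8) with $\tau=1$ is nonconstant, so there are $u,v$ with

$$\Psi(u+p)-\Psi(u)>\Psi(v+p)-\Psi(v).$$

For $p',p''\in R$ near $p$, the monotone function $\gamma_{u,p'}-\gamma_{v,p''}$ is thus larger at $1$ than at $0$. Hence it is nondecreasing, and $a_\pm(p')\ge a_\pm(p'')$. Exchanging $p'$ and $p''$, we find that $a_+$ and $a_-$ are constant near $p$.

Consequently, for each $b\ne0$, the set $\{p\in R:a_+(p)-a_-(p)=b\}$ is open and closed in $R$. It does not contain $0$, and $R$ is connected, so it is empty. Therefore $a_+=a_-$, and every increment (8) is constant. This gives

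$$\Psi(u+tp)=\Psi(u)+t\,a_+(p)\qquad\text{for all }u\in\mathbb R^m,\ p\in R,\ t\in\mathbb R.$$

It follows that, for $w\in L$, the difference $\Psi(u+w)-\Psi(u)$ is independent of $u$ and linear in $w$. This is (3). □

We can now state our main result.

**Theorem 4.7.** *Let $\Phi$ be an auxiliary function and $P$ a penalty function satisfying $(\mathcal H)$. The following statements are equivalent.*

1. *The pair $(\Phi,P)$ is monotone.*
2. *The pair $(\Phi,P)$ has the one-switch property.*
3. *The pair $(\Phi,P)$ is reducible.*

*If they fail, then, for some continuous objective with coercive components and some parameter sequence, the first three iterates are uniquely determined, $x^3=x^1$ and $\Phi(f(x^3))<\Phi(f(x^2))$.*

*Proof.* Lemma 4.2 shows that 1 implies 2, and gives the last assertion. Lemmas 4.5 and 4.6 show that 2 implies 3. By Proposition 3.2, 3 implies 1. □

The return $x^3=x^1\ne x^2$ shows that the failure does not depend on our measure of progress. On such a problem, no function of the iterate improves strictly at every move.

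### 4.1 Comparison with White's method

White [9] uses the penalties $\hat Pe$, while *MEPM* allows each objective to have its own penalty. Theorem 4.7 and Proposition 3.3 show how much of this freedom is compatible with monotonicity.

**Corollary 4.8.** *Let $(\Phi,P)$ be a monotone pair.*

1. *If $\Phi$ is of $w$-type, then $P=\hat Pd$ for some scalar penalty $\hat P$ and some $d>0$.*
2. *If $(\mathcal H)$ holds and the values of $P$ span $\mathbb R^m$, then $\Phi$ is an increasing function of a weighted sum with positive weights.*

In the first case, $P$ becomes White's penalty after a change of units in the objectives. In the second, *MEPM* is Zangwill's method applied to a problem of the weighting method.

## 5 Convex problems

The objective built in Lemma 4.2 need not be convex, and the parameters were chosen to suit it. We now show that neither feature is essential when $\Phi$ and $P$ are convex.

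Let $G$ be the set of all $w\in\mathbb R^m$ such that $\Phi(u)=\Phi(v)$ implies $\Phi(u+w)=\Phi(v+w)$. The next lemma is a standard argument for translation-invariant orders.

**Lemma 5.1.** *If $\tau R\subseteq G$ for some $\tau>0$, then $(\Phi,P)$ is reducible.*

*Proof.* Let $w\in G$. If $\Phi(u)<\Phi(v)$, then $\Phi(v)=\Phi(u+re)$ for some $r>0$, so $\Phi(u+w)<\Phi(u+re+w)=\Phi(v+w)$. It follows that $-w\in G$. As $G$ is also closed under sums and limits, it is a closed subgroup of $\mathbb R^m$. The connected component of $0$ in such a group is a linear subspace. It contains $\tau R$, and hence $L$.

Fix $d\in R^*$ and put $\theta(t):=\Phi(td)$. If $\theta(s)=\theta(t)$ with $s\neq t$, then $\theta$ is periodic, contrary to Lemma 2.2. So $\theta$ is strictly increasing. Given $u$, for large $t$ we have $\Phi(u+td)=\theta(s)$ for some $s$, whence $\Phi(u)=\theta(s-t)$. So $\theta$ is onto $I$. For $\Psi:=\theta^{-1}\circ\Phi$ and $w\in L$,

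$$\Phi(u+w)=\Phi(\Psi(u)d+w)=\Phi(\Psi(u)d+\Psi(w)d).$$

Thus $\Psi(u+w)=\Psi(u)+\Psi(w)$. Being additive and continuous on $L$, $\Psi$ is linear there. □

**Lemma 5.2.** *Let $\Phi$ be convex, $(\Phi,P)$ not reducible, and $\tau>0$. There exist $\bar x\notin D$ and $z,w\in\mathbb R^m$ with the following properties, where $p:=P(\bar x)$.*

1. *The components of $P$ that vanish at $\bar x$ vanish near $\bar x$.*
2. *The unique minimizer of $A(\xi):=\Phi(z+\xi w+\xi^2e)$ is $0$.*
3. *The unique minimizer of $B(\xi):=\Phi(z+\tau p+\xi w+\xi^2e)$ is positive.*

*Proof.* The set $\{x:\tau P(x)\notin G\}$ is open and disjoint from $D$, and it is nonempty by Lemma 5.1. Choose $\bar x$ in it so that $P(\bar x)$ has as many positive components as possible. This gives item 1.

There are $u,v$ with $\Phi(u)=\Phi(v)$ and $\Phi(u+\tau p)\ne\Phi(v+\tau p)$. For $s\in[0,1]$, let $h(s)$ be the unique number for which

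$$\zeta(s):=(1-s)u+sv+h(s)e$$

satisfies $\Phi(\zeta(s))=\Phi(u)$. The monotonicity of $\Phi$ gives $|h(s)-h(s')|\le\|u-v\|\,|s-s'|$. So $\zeta$ is a Lipschitz curve from $u$ to $v$.

Since $\Phi$ is locally Lipschitz, $\beta(s):=\Phi(\zeta(s)+\tau p)$ is Lipschitz and nonconstant. Hence there is $s\in(0,1)$ at which $\zeta$ and $\beta$ are differentiable and $\beta'(s)\ne0$. Take $z:=\zeta(s)$ and $w:=\pm\zeta'(s)$. For the appropriate sign, $A'(0)=0$ and $B'(0)<0$. The components of $\xi\mapsto\xi w+\xi^2e$ are strictly convex and coercive, and therefore so are $A$ and $B$. Items 2 and 3 follow. □

**Theorem 5.3.** *Assume that $\Phi$ and the components of $P$ are convex, and that $(\Phi,P)$ is not reducible. Let $\{\rho_k\}$ be any parameter sequence.*

1. *There is an objective with strongly convex quadratic components for which*
$$\operatorname{dist}(x^2,D)>\operatorname{dist}(x^1,D)>0\qquad\text{and}\qquad P(x^2)\ge\kappa P(x^1)\ \text{ for some }\kappa>1.$$
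2. *For every sufficiently large $l$, there is an objective with strongly convex quadratic components for which $\Phi(f(x^l))<\Phi(f(x^1))$.*

*In both cases, all iterates exist and are unique.*

*Proof.* Let $\rho_0\ge0$ and $\tau>0$, to be chosen below, and take $\bar x,p,z,w$ from Lemma 5.2. Let $y$ be the projection of $\bar x$ onto the convex set $D$, and put $x(t):=\bar x+t(\bar x-y)$. Since $P$ is convex and $P(x(-1))=0$, for $-1<t<t'$ we have

$$\operatorname{dist}(x(t),D)=(1+t)\|\bar x-y\|,\qquad P(x(t'))\ge\frac{1+t'}{1+t}\,P(x(t)).\tag{9}$$

Given $\sigma\ne0$ and $\Lambda>0$, write each $x\in\mathbb R^n$ as $x(\sigma\xi)+x^\perp$, with $x^\perp$ orthogonal to $\bar x-y$, and define

$$f(x):=z-\rho_0p+\xi w+\big(\xi^2+\Lambda\|x^\perp\|^2\big)e.$$

The components of $f$ are strongly convex quadratic functions. So every subproblem is strictly convex and coercive, and has a unique solution. On the line $x^\perp=0$, its objective is

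$$F_{\sigma,\rho}(\xi):=\Phi\big(z-\rho_0p+\xi w+\xi^2e+\rho P(x(\sigma\xi))\big).$$

This formula also makes sense for $\sigma=0$. The functions $F_{\sigma,\rho}$ are strictly convex, jointly continuous in $(\sigma,\rho,\xi)$, and bounded below by a common coercive function. Their minimizer $\xi(\sigma,\rho)$ is therefore continuous on $\mathbb R\times\mathbb R_+$.

Fix $\sigma\ne0$ and $\rho$, and let $\Lambda\to+\infty$. The optimal value of the subproblem is at most $\min F_{\sigma,\rho}$. By Lemma 2.2, the pair $(\xi,\Lambda\|x^\perp\|^2)$ associated with its solution remains bounded, so $x^\perp\to0$. Any accumulation point $(\xi,b)$ of this pair satisfies

$$\Phi\big(z-\rho_0p+\xi w+(\xi^2+b)e+\rho P(x(\sigma\xi))\big)\le\min F_{\sigma,\rho}.$$

Hence $b=0$ and $\xi=\xi(\sigma,\rho)$. Thus each iterate, and its image under $f$, converge to those obtained on the line. Strict inequalities obtained on the line therefore persist for large $\Lambda$.

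1. Take $\rho_0=\rho_1$ and $\tau=\rho_2-\rho_1$. Then $F_{0,\rho_1}=A$ and $F_{0,\rho_2}=B$. For small $\sigma>0$, the numbers $t_i:=\sigma\xi(\sigma,\rho_i)$, $i=1,2$, are close to $0$ and satisfy $t_1<t_2$. By (9), the distance to $D$ and every component $P_j$ with $p_j>0$ are strictly larger at $x(t_2)$ than at $x(t_1)$. The other components vanish near $\bar x$. This proves the assertion.

2. Take $\rho_0=0$ and $\tau=\rho_1$. On the line, $\Phi\circ f$ equals $A(\xi)$. As $F_{0,\rho_1}=B$, there is $\sigma_0>0$ with $\xi(\sigma,\rho_1)>0$ whenever $|\sigma|\le\sigma_0$.

Let $\sigma=\pm\sigma_0$, and let $a$ be a lower bound for all the vectors $z+\xi w+\xi^2e$. If $\sigma\xi\ge0$, then (9) gives $F_{\sigma,\rho}(\xi)\ge\Phi(a+\rho p)$, which tends to $+\infty$ with $\rho$. On the other hand, $F_{\sigma,\rho}(-1/\sigma)=A(-1/\sigma)$ for all $\rho$. So, for all large $l$,

$$\xi(\sigma_0,\rho_l)<0<\xi(-\sigma_0,\rho_l).$$

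Therefore $\xi(\sigma,\rho_l)=0$ for some $\sigma\in(-\sigma_0,\sigma_0)$. For this $\sigma$, we have $A(\xi(\sigma,\rho_l))<A(\xi(\sigma,\rho_1))$. The inequality also holds for nearby values, so we may take $\sigma\ne0$. □

## 6 Monotonicity in the mean

We now determine what remains of monotonicity when $\Phi$ is convex. No convexity of $f$ or $P$ is required.

Let $v^*:=\inf_{x\in D}\Phi(f(x))$, which is finite whenever an iterate exists. Define the gaps

$$\varepsilon_k:=v^*-\Phi(f(x^k)),\qquad\delta_k:=v^*-\Phi\big(f(x^k)+\rho_kP(x^k)\big).$$

By [3, Lemma 4.3], $\{\delta_k\}$ is nonnegative and nonincreasing. Clearly, $\delta_k\le\varepsilon_k$. For any nonnegative sequence $\{\varepsilon_k\}$, put

$$\mu_k:=\rho_k\,\sup\ \sum_{i=1}^r\Big(\frac1{\rho_{k_{i-1}}}-\frac1{\rho_{k_i}}\Big)\varepsilon_{k_i},\tag{10}$$

where the supremum is over all $r\ge0$ and all indices $k=k_0<k_1<\dots<k_r$. Along an infinite subsequence, the weights in (10), including the factor $\rho_k$, add up to one. So $\mu_k$ is a supremum of weighted means of the later gaps.

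The next theorem describes the possible convergence curves, in the spirit of the result of Greenbaum, Pták and Strakoš [6] for GMRES.

**Theorem 6.1.** *Let $\{\rho_k\}$ be a parameter sequence.*

1. *If $\Phi$ is convex, the gaps of every sequence generated by (1) satisfy*
$$\varepsilon_k\ge\mu_k\qquad\text{for all }k.\tag{11}$$
2. *Conversely, let $\{\varepsilon_k\}$ be a nonnegative sequence that tends to zero and satisfies (11). Take $n=m=2$, $D=-\mathbb R^2_+$, $P(x)=(x_1^+,x_2^+)^\top$ and $\Phi(u)=\max\{u_1,u_2\}$. There exist a continuous $f$ and a sequence $x^k\to0$ satisfying (1) whose gaps are the numbers $\varepsilon_k$. If all the inequalities (11) are strict, $f$ can be chosen so that every subproblem has a unique solution.*

*Proof.* 1. Let $k<l$. By the optimality of $x^k$ and the convexity of $\Phi$,

$$v^*-\delta_k\le\Phi\big(f(x^l)+\rho_kP(x^l)\big)\le\Big(1-\frac{\rho_k}{\rho_l}\Big)(v^*-\varepsilon_l)+\frac{\rho_k}{\rho_l}(v^*-\delta_l).$$

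Equivalently,

$$\frac{\delta_k}{\rho_k}\ge\Big(\frac1{\rho_k}-\frac1{\rho_l}\Big)\varepsilon_l+\frac{\delta_l}{\rho_l}.\tag{12}$$

Adding these inequalities along $k_0<\dots<k_r$, we get $\mu_k\le\delta_k\le\varepsilon_k$.

2. Define $\delta_k:=\mu_k$, so that $0\le\delta_k\le\varepsilon_k$. Inequality (12) holds, because $k$ can be placed in front of any list of indices starting at $l$.

Let $E:=\sup_k\varepsilon_k$. Splitting the first term of the sum in (10) at $1/\rho_{k+1}$, we also obtain

$$\frac{\delta_k}{\rho_k}\le\Big(\frac1{\rho_k}-\frac1{\rho_{k+1}}\Big)E+\frac{\delta_{k+1}}{\rho_{k+1}}.\tag{13}$$

Fix $M>E$, and put

$$a_k:=\frac{\varepsilon_k-\delta_k}{\rho_k},\qquad b_k:=\frac{M-\delta_k}{\rho_k},\qquad x^k:=(a_k,b_k)^\top.$$

Then $x^k\to0$. By (13), the positive numbers $b_k$ are strictly decreasing. Let $N_1:=0$ and $N_k:=M/(b_{k-1}-b_k)$ for $k\ge2$, so that $N_k\to+\infty$. Define

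$$\psi_k(x):=\delta_k+\rho_kx_1^++N_k(x_2-b_k)^+,\qquad\psi:=\inf_k\psi_k,\qquad f:=(-\psi,\,-M)^\top.$$

Near a point outside $D$, the functions $\psi_k$ tend uniformly to $+\infty$. There $\psi$ is a finite minimum, and so it is continuous. Moreover, $\psi$ is nonnegative, upper semicontinuous and zero on $D$, so it is continuous at the points of $D$ as well. Thus $f$ is continuous and $v^*=0$.

Next, $\psi(x^l)=\varepsilon_l$. Indeed, $\psi_l(x^l)=\varepsilon_l$. For $k<l$, (12) gives $\psi_k(x^l)=\delta_k+\rho_ka_l\ge\varepsilon_l$. For $k>l$, we have $\psi_k(x^l)\ge N_k(b_l-b_k)\ge M$. Hence $\Phi(f(x^l))=-\varepsilon_l$, as required.

Both components of $f(x^k)+\rho_kP(x^k)$ equal $-\delta_k$. For an arbitrary $x$, the second component of $f(x)+\rho_kP(x)$ is at least $-\delta_k$ if $x_2\ge b_k$. If $x_2<b_k$, the first one is at least $-\psi_k(x)+\rho_kx_1^+=-\delta_k$. So $x^k$ satisfies (1).

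Finally, suppose that $\mu_k<\varepsilon_k$ for all $k$. Choose a strictly decreasing positive sequence $\{\eta_k\}$ with $\rho_k\eta_k\le\varepsilon_k-\mu_k$ and $\eta_k<b_k-b_{k+1}$. Repeat the construction with $\delta_k:=\mu_k+\rho_k\eta_k$. The new numbers $b_k$ are still strictly decreasing, and (12) is now strict. Add $\operatorname{dist}(x,X)e$ to $f(x)$, where $X$ is the closed set $D\cup\{x^1,x^2,\dots\}$.

The $k$th subproblem still has value $-\delta_k$, and all its solutions lie in $X$. Points of $D$ have value $0>-\delta_k$. The point $x^l$ is excluded by the second component if $l<k$, since $b_l>b_k$. It is excluded by the first component if $l>k$, since (12) is strict. So $x^k$ is the only solution. □

**Corollary 6.2.** *Let $\Phi$ be convex, and let $\{x^k\}$ be generated by (1).*

1. *For $k<l$, we have*
$$\varepsilon_l\le\frac{\rho_l}{\rho_l-\rho_k}\,\varepsilon_k.$$
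*For every parameter sequence and all $k<l$, equality occurs with $\varepsilon_k>0$ for some problem with $\Phi(u)=\max\{u_1,u_2\}$.*
2. *The means $\bar\varepsilon_k:=\rho_k\sum_{l>k}(1/\rho_{l-1}-1/\rho_l)\,\varepsilon_l$ are nonincreasing.*
3. *The values $\Phi(f(x^k))$ converge, and their limit is that of the penalized values, even if $\{x^k\}$ is unbounded.*

*Proof.* 1. Use the list $k<l$ in (10). For the equality, take $\varepsilon_k=1-\rho_k/\rho_l$, $\varepsilon_j=1$ for all other $j\le l$, and $\varepsilon_j=0$ for $j>l$. Then $\mu_j\le(1-\rho_j/\rho_l)^+\le\varepsilon_j$ for all $j$, and Theorem 6.1 applies.

2. The number $\bar\varepsilon_k$ is a convex combination of $\varepsilon_{k+1}$ and $\bar\varepsilon_{k+1}$, and $\varepsilon_{k+1}\ge\mu_{k+1}\ge\bar\varepsilon_{k+1}$.

3. By (12), $\delta_l\le\varepsilon_l\le\rho_l\delta_k/(\rho_l-\rho_k)$ for $k<l$. Let $l\to\infty$ and then $k\to\infty$. □

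In Example 2.3, the gap is $8+x(\rho)$. It tends to $9$ as $\rho\downarrow1$ and to $10$ as $\rho\uparrow10$. So the extremal factor $10/9$ is already approached by a linear problem in one variable.

The convexity of $\Phi$ cannot be dropped. In the same example, replace $\Phi$ by $\theta\circ\Phi$, with $\theta$ continuous, strictly increasing and $\theta(t)\ge t$. The new function is of $w$-type and generates the same iterates. For $1<\rho_1<\rho_2<10$, a suitable $\theta$ makes $\varepsilon_2/\varepsilon_1$ as large as we wish.

## 7 Final remarks

Under $(\mathcal H)$, a pair $(\Phi,P)$ either reduces *MEPM* to Zangwill's method or gives up the monotonicity of the values $\Phi(f(x^k))$. This does not affect the convergence theorems of [3]. It does matter for rules that read a growing constraint violation as a sign of an inaccurate subproblem solution. By Theorem 5.3, such growth can occur with exact solutions of strictly convex subproblems.

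Two cases remain unsettled. Theorem 4.7 does not cover a $w$-subadditive function that is not of $w$-type and has $\Phi(0)>0$, when it is combined with a penalty violating (H3). We do not know whether the conclusion of Lemma 4.5 can fail for such a pair. Nor do we know whether Theorem 5.3 extends to nonconvex auxiliary functions. It would also be natural to look for the corresponding characterization for the barrier method of [4].
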